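# When Is Isomap a Local Method?

Claude

*Autonomous unpublished manuscript*

## Abstract

Isomap diagonalises a dense matrix. Local methods such as Laplacian Eigenmaps diagonalise a sparse one, whose continuum form is a differential operator. We ask whether the two problems can have the same eigenvectors. For the continuum limit of Isomap on a closed connected Riemannian $d$-manifold, with a smooth positive sampling density, we prove a dichotomy. On a round sphere of odd dimension, for every density, all the Isomap coordinates are eigenfunctions of an explicit elliptic operator of order $2d+2$. On any other such manifold, for a generic density, an elliptic operator of order $p$ has at most $\binom{d+p}{p}$ of them as eigenfunctions.

## 1 Introduction

De Silva and Tenenbaum [1] divide the spectral methods of manifold learning into two families. The global method, Isomap [2], uses the geodesic distance between every pair of points. The local methods, such as LLE [3] and Laplacian Eigenmaps [4], couple each point only to its neighbours, and so produce sparse matrices. To give Isomap a comparable economy, [1] introduces an approximation, L-Isomap, which solves the eigenvalue problem on a small set of landmarks.

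This leaves a prior question unanswered. Is an approximation necessary? A dense matrix may well share its eigenvectors with a sparse one. Indeed the local methods are themselves kernel PCA for certain dense kernels [5]. The integral operators of time and band limiting commute with differential operators, on the line [6] and on the sphere [7]. Isomap might likewise be a local method in disguise.

In the large-sample limit the question becomes precise. Isomap tends to an integral operator, which has been studied in [8,9,10]. A local method is represented by a differential operator, of order two for Laplacian Eigenmaps and of order four for Hessian Eigenmaps [11] and, formally, for LLE [4]. We allow any elliptic operator, of any order, with coefficients depending on the manifold and the density in any way at all.

The closest earlier result is due to Ma and Stepanov [12]: on a closed symmetric space with *uniform* density, the Isomap operator commutes with the Laplacian. There the agreement comes from symmetry. We ask for which closed manifolds a local description survives when the density is arbitrary.

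The answer is the odd-dimensional round spheres, and no others. On these spheres we write the operator down. On every other closed manifold, including the ordinary 2-sphere, a generic density destroys the agreement after an explicit finite number of coordinates, whichever operator is tried.

Section 2 sets up the problem and treats odd spheres. Section 3 proves the converse, by examining what one additional landmark does to the Isomap coordinates.

## 2 Isomap on spheres

### 2.1 Isomap as an integral operator

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $d$. A *density* is a smooth function $\alpha>0$ with $\int\alpha=1$. Densities form a Baire space in the $C^\infty$ topology, and "generic" means outside a meagre set. Put

$$K(x,y)=-\tfrac12\operatorname{dist}(x,y)^2,\qquad \mathcal Kf(x)=\int K(x,y)f(y)\,dy,\qquad Hf=f-\int f\alpha .$$

The continuum version of the MDS inner-product matrix is

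$$Bf=H\mathcal K(\alpha Hf).$$

It is compact and self-adjoint on $L^2(\alpha)$, with kernel

$$b(x,y)=K(x,y)-\mathcal K\alpha(x)-\mathcal K\alpha(y)+\text{const}.$$

Write $\lambda_1\ge\lambda_2\ge\dots$ for its positive eigenvalues and $\phi_1,\phi_2,\dots$ for orthonormal eigenfunctions. We call the $\phi_j$ the *Isomap coordinates*. Suitably scaled, they are the limits of MDS applied to the geodesic distances of a sample from $\alpha$ [9].

The Landmark MDS formula of [1] is, up to scaling, the identity $\phi=\lambda^{-1}B\phi$ with $\alpha$ replaced by the empirical measure of the landmarks. So $\alpha$ may equally be read as the landmark density in L-Isomap.

By an *elliptic operator* we mean an elliptic linear differential operator of positive order with smooth real coefficients. It need not be self-adjoint. If $d\ge2$ its order is necessarily even.

### 2.2 The squared-distance kernel

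Let $M=S^d$ be the unit sphere, $Af(x)=f(-x)$, and $Q=A\mathcal K=\mathcal KA$. With $\theta=\operatorname{dist}(x,y)$, the kernel of $Q$ is $-\frac12(\pi-\theta)^2$. This is smooth off the diagonal, and near the diagonal it is $\pi\theta$ plus a smooth function.

In a chart, $\theta(x,x+v)$ expands in terms homogeneous in $v$ of degree $1+i$ and parity $(-1)^i$, for $i\ge0$. The same holds after multiplying by the volume element. Taking Fourier transforms in $v$ shows that $Q$ is a classical pseudodifferential operator (see [13, Ch. 7]). Its symbol has homogeneous components $q_m$, for $m\le-d-1$, with

$$q_{-d-1}=-\kappa|\xi|^{-d-1},\qquad q_m(x,-\xi)=(-1)^{d+1}(-1)^m q_m(x,\xi), \tag{1}$$

where $\kappa=2^d\pi^{(d+1)/2}\Gamma(\frac{d+1}2)$. In particular $B$ gains $d+1$ derivatives, so its eigenfunctions with nonzero eigenvalue are smooth.

For odd $d$, let $\Delta\ge0$ be the Laplacian and define

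$$P=\prod_{i=0}^{(d-1)/2}\bigl(\Delta+2i(d-1-2i)\bigr).$$

**Theorem 1.** *Let $M$ be the unit sphere of odd dimension $d$, and let $\alpha$ be any density. If $B\phi=\lambda\phi$ with $\lambda\neq0$, then*

$$\lambda\,P\phi(x)=-\kappa\,\alpha(-x)\,\phi(-x). \tag{2}$$

*Consequently $L\phi=\lambda^{-2}\phi$, where $L$ is the elliptic operator of order $2d+2$ given by*

$$Lf=\frac1{\kappa^2\alpha}\,P\Bigl(\frac{Pf}{A\alpha}\Bigr).$$

*Proof.* Let $g(t)=\arccos^2t$. By the Funk–Hecke and Rodrigues formulas, $\mathcal K$ acts on spherical harmonics of degree $n$ by the scalar

$$k_n=\frac{c_d\,I_n}{2^n\,\Gamma(n+d/2)},\qquad I_n=\int_{-1}^1g^{(n)}(t)\,(1-t^2)^{n+d/2-1}\,dt .$$

No boundary terms arise, here or below, because $g$ is smooth at $1$ and $g^{(n)}=O((1+t)^{1/2-n})$ at $-1$ for $n\geq1$.

Differentiating $(1-t^2)g''-tg'=2$ gives, for $n\ge1$,

$$(1-t^2)g^{(n+2)}=(2n+1)\,t\,g^{(n+1)}+n^2g^{(n)}.$$

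Put $w=(1-t^2)^{n+d/2}$, $X=\int tg^{(n+1)}w$ and $X'=\int g^{(n)}w$. This equation and two integrations by parts yield

$$I_{n+2}=(2n+1)X+n^2X',\qquad I_{n+2}=(2n+d+2)X,$$
$$X=(2n+d)I_n-(2n+d+1)X'.$$

Eliminating $X$ and $X'$, we find $k_{n+2}=n^2k_n/(n+d+1)^2$.

On the same harmonics $P$ acts by $p_n=[n(n+2)\cdots(n+d-1)]^2$. Hence $p_nk_n$ depends only on the parity of $n\ge1$. By (1), the operator $PQ+\kappa$ has negative order and is compact, so its eigenvalues $(-1)^np_nk_n+\kappa$ tend to zero. They therefore vanish for all $n\geq1$. Thus

$$P\mathcal Kf=-\kappa Af\quad\text{whenever }\textstyle\int f=0. \tag{3}$$

Take $f=\alpha\phi$. Since $P$ kills constants, we obtain (2). Now divide (2) by $A\alpha$, apply $P$, and use (2) once more. ∎

The spectrum of $\mathcal K$ on spheres has been analysed in [8,9,10], and (3) is closely related to the closed forms for spherical spline kernels in [14]. Its role here is that one identity, free of $\alpha$, serves for all densities.

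### 2.3 Examples

**Closed curves:** Every closed curve is intrinsically a round circle. If its length is $2\pi$, the Isomap coordinates are stationary points of

$$\int\frac{\phi''(x)^2}{\alpha(x+\pi)}\,dx\qquad\text{subject to}\qquad\int\phi^2\alpha=1 .$$

This is Hessian Eigenmaps with a particular weight. (A related reduction of unsquared distance matrices on curves to a string equation appears in [15].)

**The 3-sphere:** Here $P=\Delta^2$ and $L$ has order eight.

In each case $L$ lists the Isomap coordinates in the right order, from the bottom of its spectrum upwards. Mixed in with them are the constants and the eigenfunctions with $\lambda<0$, which Isomap discards. Note also that the coefficients of $L$ at $x$ involve the density near $-x$.

## 3 Isomap with one more landmark

We now show that there are no further examples.

**Theorem 2.** *Suppose that the closed connected manifold $M$ is not a round sphere of odd dimension (of any radius). For a generic density, $B$ has infinitely many positive eigenvalues and all of them are simple. Moreover, for every $p$, no elliptic operator of order $p$ has more than*

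$$r=\binom{d+p}{p}$$

*of the Isomap coordinates among its eigenfunctions.*

The idea is as follows. A new landmark at $y$ adds to each coordinate a multiple of the squared distance from $y$, together with smoother terms. The squared distance has a crease along the cut locus of $y$, and a differential equation can absorb these creases only if the coordinates satisfy certain linear relations. We find the relations in Section 3.3, and rule them out in Sections 3.4 and 3.5.

### 3.1 Cut loci

We use three facts about the cut locus $\operatorname{Cut}(x)$.

**(C1)** The relation $y\in\operatorname{Cut}(x)$ is symmetric and closed. The kernel $K$ is Lipschitz, and is smooth away from this relation. Each $\operatorname{Cut}(x)$ is connected and has measure zero, and the cut time is continuous on the unit tangent bundle [16]. By dominated convergence, it follows that $\mathcal K$ maps bounded functions to $C^1$ functions.

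**(C2)** The points joined to $x$ by two minimising geodesics are dense in $\operatorname{Cut}(x)$ [17], and $K(x,\cdot)$ is not differentiable at them. Hence *if $g$ and $gK(x,\cdot)$ are both $C^1$ near a point $y\in\operatorname{Cut}(x)$, then $g(y)=0$.*

**(C3)** If every $\operatorname{Cut}(x)$ is a single point $x^*$, then $M$ is a round sphere. When $\tau(x)=\operatorname{dist}(x,x^*)$ is constant, this is the wiedersehen theorem of Green, Berger, Kazdan, Weinstein and Yang [18,19].

To see that $\tau$ is constant in (C3), note that $\tau(x)=\max_y\operatorname{dist}(x,y)$ is 1-Lipschitz. So is $x^*=\exp_x(\tau(x)v)$ Lipschitz, where $v$ is any local unit vector field. Along a unit-speed geodesic we have $\gamma(t)^*=\gamma(t+\tau(\gamma(t)))$. Thus, at almost every $x$, the derivative of $x\mapsto x^*$ in a unit direction $w$ has length $1+d\tau(w)$. Replacing $w$ by $-w$ gives $d\tau=0$.

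### 3.2 Perturbing the density

We use the perturbation approach to genericity familiar from the Laplacian [20]. A dot denotes the derivative at $t=0$ along $\alpha+t\eta$, where $\eta$ is smooth and $\int\eta=0$.

**Lemma 1.** *For every density, $B$ has infinitely many positive eigenvalues. Each $\lambda_j$ is simple on a dense open set of densities.*

*Proof.* Suppose there are only finitely many. Then $G=\sum_j\lambda_j\phi_j\otimes\phi_j-b$ is a continuous positive semidefinite kernel, which we regard as a bilinear form on measures.

By (C2), some point $y$ has two minimising geodesics to some point $x$. Let $v\ne v'$ be their initial unit vectors, and put

$$w=v-v',\qquad e_s=\delta_{\exp_y(sw)}+\delta_{\exp_y(-sw)}-2\delta_y .$$

The functions $\phi_j$ and $\mathcal K\alpha$ are $C^1$, so their integrals against $e_s$ are $o(s)$. Since $K$ is smooth near the diagonal, $G(e_s,e_s)=o(s^2)$. By Cauchy–Schwarz, $G(\delta_x,e_s)=o(s)$, and therefore $K(\delta_x,e_s)=o(s)$. But the first variation of length gives

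$$K(\delta_x,e_s)\ge s\operatorname{dist}(x,y)|w|^2+o(s)\qquad(s\downarrow0),$$

a contradiction.

Simplicity is an open condition. In any open set, choose $\alpha$ to minimise the multiplicity of $\lambda=\lambda_j$. This eigenvalue cannot split under perturbation, so the compression of $\dot B$ to its eigenspace is scalar. For eigenfunctions $\phi,\phi'$ we have $\langle\phi,\dot B\phi'\rangle=\lambda\int\phi\phi'\eta$. If $\phi,\phi'$ were orthonormal, then $\phi\phi'$ and $\phi^2-\phi'^2$ would annihilate every $\eta$, and so be constant. Both have $\alpha$-mean zero, so both would vanish, which is impossible. ∎

A *patch* is a nonempty convex open set of densities on which the eigenvalues under discussion are simple and their eigenfunctions have been chosen continuously. The operator $B$ is compact on $C(M)$ and polynomial in $\alpha$. So on a patch the eigenvalues, eigenfunctions and reduced resolvents are continuous in $\alpha$, and analytic along segments, in the uniform norm [21].

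For a simple eigenpair $(\lambda,\phi)$, let $R$ be the operator equal to $B(\lambda-B)^{-1}$ on $\phi^\perp$ and to zero on $\phi$. Its kernel is symmetric, has $\alpha$-mean zero in each variable, and satisfies

$$(\lambda-B)R(\cdot,y)=b(\cdot,y)-\lambda\phi(y)\phi . \tag{4}$$

Hence the kernel is continuous, and by (C1) the difference $R-K/\lambda$ is $C^1$ in each variable separately.

**Lemma 2.** *We have $\dot\lambda=\lambda\int\phi^2\eta$ and $\dot\phi(x)=\int F(x,y)\eta(y)\,dy$, where*

$$F(x,y)=\phi(y)\bigl(R(x,y)-1\bigr)-\tfrac12\phi(y)^2\phi(x).$$

*In particular, $F(x,y)-\lambda^{-1}\phi(y)K(x,y)$ is $C^1$ in each variable separately.*

*Proof.* Differentiating $\int\phi\alpha=0$ and $\int\phi^2\alpha=1$ gives

$$\int\dot\phi\,\alpha=-\int\phi\eta,\qquad \int\phi\dot\phi\,\alpha=-\tfrac12\int\phi^2\eta .$$

Differentiating $\mathcal K(\alpha\phi)=\lambda\phi+\text{const}$, and applying $H$, gives

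$$(\lambda-B)H\dot\phi=\int b(\cdot,y)\phi(y)\eta(y)\,dy-\dot\lambda\phi .$$

Pair with $\phi$ to find $\dot\lambda$, and then solve for $H\dot\phi$ using (4). ∎

Thus $F(\cdot,y)$ describes the response to an infinitesimal landmark at $y$. We have no unique continuation theorem for $B$, and the next lemma takes its place.

**Lemma 3.** *On any patch, the set $Z$ of points at which $\phi$ vanishes for all densities in the patch has at most one element.*

*Proof.* Let $y\in Z$. By Lemma 2, the function $F(y,q)=\phi(q)(R(y,q)-1)$ is constant in $q$. Its $\alpha$-mean is zero, so it vanishes. If $q\notin Z$, then by analyticity $\phi(q)\ne0$ for a dense set of densities in the patch. By continuity, therefore, every density in the patch satisfies

$$R(q,y)=1\qquad(y\in Z,\ q\notin Z).$$

Fix such a density. Let $\mathcal Z$ be the space of mean-zero functions in $L^2(\alpha)$ that vanish off $Z$. We have just shown that $R\mathcal Z\subset\mathcal Z$, so $\mathcal Z$ has an orthonormal basis of eigenvectors of $R$. Now $\mathcal Z\subset\phi^\perp$, where $R$ is an injective function of $B$. Hence $B\mathcal Z\subset\mathcal Z$ as well.

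For $y,y'\in Z$, the function $R(\cdot,y)-R(\cdot,y')$ lies in $\mathcal Z$. By (4), so does $b(\cdot,y)-b(\cdot,y')$. Thus $K(\cdot,y)-K(\cdot,y')$ is constant on the nonempty open set $M\setminus Z$. Take the gradient at a point $q$ of this set outside both cut loci. We get $\exp_q^{-1}y=\exp_q^{-1}y'$, so $y=y'$. ∎

### 3.3 What a local operator would require

Closed curves are round circles, so from now on $d\ge2$ and $p\ge2$. Fix $p$ and a set $J$ of $\ell=r+1$ indices. Write

$$\Phi=(\phi_j)_{j\in J}:M\to\mathbf R^\ell,\qquad \Lambda=\operatorname{diag}(\lambda_j)_{j\in J}.$$

Let $S$ be the set of densities for which these eigenvalues are simple and these $\ell$ coordinates are eigenfunctions of a single elliptic operator of order $p$. There are countably many pairs $(p,J)$. By Lemma 1, Theorem 2 will follow if each $S$ is meagre.

When $\Phi$ is $C^p$, let $E(x)\subset\mathbf R^\ell$ be the span of the vectors $\partial^\beta\Phi(x)$ with $|\beta|\le p$. There are $r$ such vectors, so

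$$E(x)\ne\mathbf R^\ell . \tag{5}$$

**Proposition 1.** *Suppose $S$ is not meagre, and let $U_0\subset M$ be nonempty and open. Then there are a patch $\mathcal O$ and a nonempty open set $U\subset U_0$ with these properties:*

1. *As a map from $\mathcal O$ into $C^p(M)$, $\Phi$ is continuous and is differentiable along lines.*
2. *The dimension of $E(x)$ is constant for $(\alpha,x)\in\mathcal O\times U$.*
3. *$\Lambda^{-1}\Phi(y)\in E(x)$ for all $\alpha\in\mathcal O$, $x\in U$ and $y\in\operatorname{Cut}(x)$.*

*Proof.* **Regularity.** For $\alpha\in S$, the map $\Phi$ is smooth by elliptic regularity. Since $S$ is not meagre, for some $n$ the set $\{\alpha\in S:\|\Phi\|_{C^{3p+1}}\le n\}$ is dense in a patch $\mathcal O$. By Arzelà–Ascoli, $\Phi$ is then bounded in $C^{3p}$ throughout $\mathcal O$. The interpolation inequality

$$\|f\|_{C^p}\le C\|f\|_{C^0}^{2/3}\|f\|_{C^{3p}}^{1/3}$$

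gives continuity into $C^p$.

Along a line, let $D_t=(\Phi_t-\Phi_0)/t$. Then $D_t-D_{t/2}$ is $O(|t|)$ in $C^0$ and $O(1/|t|)$ in $C^{3p}$, hence $O(|t|^{1/3})$ in $C^p$. Summing dyadically shows that $D_t\to\dot\Phi$ in $C^p$. This proves property 1. For property 2, shrink to a neighbourhood $\mathcal O\times U$ of a point of $\mathcal O\times U_0$ where the dimension is greatest.

**Linearising the equation.** Consider the vector space

$$\mathcal M_\alpha=\{\mu\in\mathbf R^\ell:\ \operatorname{diag}(\mu)\Phi(x)\in E(x)\text{ for all }x\in U\}.$$

Its dimension is upper semicontinuous in $\alpha$, so after shrinking $\mathcal O$ we may assume it is constant. At a given $\alpha$, finitely many points $x$ suffice to define $\mathcal M_\alpha$. By constancy of dimension, the same points suffice for nearby densities. So along a line $\mathcal M_\alpha$ is the kernel of a differentiable matrix of constant rank, and it varies differentiably.

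Fix $\alpha\in S\cap\mathcal O$, and an elliptic operator $L$ of order $p$ with $L\phi_j=\mu_j\phi_j$ for $j\in J$. Then $\mu\in\mathcal M_\alpha$. Given $\eta$, extend $\mu$ to a differentiable curve $\mu(t)\in\mathcal M_{\alpha+t\eta}$. Keep $L$ fixed. For $x\in U$, the vector $(L-\operatorname{diag}\mu(t))\Phi_t(x)$ lies in $E_t(x)$ and vanishes at $t=0$. Dividing by $t$ and passing to the limit,

$$(L-\operatorname{diag}\mu)\dot\Phi(x)-\operatorname{diag}(\dot\mu)\Phi(x)\in E(x).$$

Let $a:U\to\mathbf R^\ell$ be any smooth map with $a(x)\perp E(x)$. It follows that, on $U$,

$$\sum_ja_j\,(L-\mu_j)\dot\phi_j\in\operatorname{span}\{a_j\phi_j:j\in J\}. \tag{6}$$

The right-hand side is a finite-dimensional space of smooth functions, independent of $\eta$.

**Adding a landmark.** Let $\eta$ tend weakly to $\delta_y-\alpha$, with bounded total variation. By Lemma 2, $\dot\phi_j$ converges uniformly to $f_j=F_j(\cdot,y)+\frac12\phi_j$. This function differs from $\lambda_j^{-1}\phi_j(y)K(\cdot,y)$ by a $C^1$ function. Finite-dimensional spaces of distributions are closed, so (6) holds with $f_j$ in place of $\dot\phi_j$. Hence, on $U$,

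$$L\Bigl(\sum_ja_jf_j\Bigr)=\sum_j[L,a_j]f_j+\sum_j\mu_ja_jf_j+\text{smooth}.$$

The $f_j$ are Lipschitz and the commutators have order at most $p-1$. So the right-hand side lies in $W^{2-p,s}_{\rm loc}$ for every $1<s<\infty$. By elliptic regularity, $\sum a_jf_j$ lies in $W^{2,s}_{\rm loc}$ for all such $s$, and is therefore $C^1$.

In other words, $\bigl(a(x)\cdot\Lambda^{-1}\Phi(y)\bigr)K(x,y)$ is a $C^1$ function of $x\in U$. By (C2), the first factor vanishes when $x\in\operatorname{Cut}(y)$.

By property 2, every vector orthogonal to $E(x)$ is a value of some such map $a$. This proves property 3 for $\alpha\in S\cap\mathcal O$. Those densities are dense in $\mathcal O$, and continuity gives the rest. ∎

On an odd sphere, property 3 really does hold when $p\geq d+1$: it follows from (2). We must show that it fails elsewhere.

### 3.4 Manifolds other than spheres

A linear relation among values of $\Phi$, if it persists as the density varies, can be carried across to the cut locus.

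**Lemma 4.** *Fix points $y_1,\dots,y_m,z$ and an integer $k\ge0$. Suppose that, throughout a patch, the vectors $\Phi(y_i)$ are independent and their span $V$ contains $\Lambda^{-k}\Phi(z)$. Then throughout the patch*

$$\Lambda^{-k-1}\Phi(q)\in V\qquad\text{for all }q\in\operatorname{Cut}(z)\setminus\textstyle\bigcup_i\operatorname{Cut}(y_i).$$

*Proof.* Write $\Lambda^{-k}\Phi(z)=\sum e_i\Phi(y_i)$. The coefficients $e_i$ are differentiable along lines. Differentiate this identity at a given density, and take the scalar product with a vector $a\perp V$. The terms in $\dot e_i$ disappear. Since $\eta$ is arbitrary, Lemma 2 shows that

$$\sum_ja_j\Bigl[\lambda_j^{-k}F_j(z,q)-k\lambda_j^{-k}\phi_j(z)\phi_j(q)^2-\sum_ie_iF_j(y_i,q)\Bigr]$$

is constant in $q$. Up to a $C^1$ function of $q$, this expression equals

$$\bigl(a\cdot\Lambda^{-k-1}\Phi(q)\bigr)K(z,q)-\bigl(a\cdot\Lambda^{-1}\Phi(q)\bigr)\sum_ie_iK(y_i,q).$$

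The second term is $C^1$ away from the cut loci of the $y_i$. Now apply (C2) to the first. ∎

Crossing to the cut locus and back again gives the following.

**Proposition 2.** *Let $Y\subset M$ be a nonempty set without isolated points. Every patch contains a density for which $\Phi(Y)$ spans $\mathbf R^\ell$.*

*Proof.* Consider pairs consisting of a subpatch $\mathcal O'$ and a nonempty relatively open set $Y'\subset Y$. To each pair associate the integer

$$m=\max_{\alpha\in\mathcal O'}\dim\operatorname{span}\Phi(Y').$$

Choose a pair for which $m$ is least. Shrinking either member does not change $m$. So we may assume that the diameter of $Y'$ is less than the injectivity radius. We may also assume that there are points $y_1,\dots,y_m\in Y'$ whose images form a basis of $V=\operatorname{span}\Phi(Y')$ for every $\alpha\in\mathcal O'$.

Pick $y\in Y'$ distinct from the $y_i$. Prolong the minimising geodesic from $y_i$ through $y$ until it reaches its cut point $z_i$. Then $y$ is an interior point of a minimising geodesic from $z_i$, so $y\notin\operatorname{Cut}(z_i)$. Let $Y''$ be a neighbourhood of $y$ in $Y'$ which misses every $\operatorname{Cut}(z_i)$. By minimality, after shrinking $\mathcal O'$ there are points $y'_1,\dots,y'_m\in Y''$ whose images also form a basis of $V$ throughout $\mathcal O'$.

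Apply Lemma 4 twice, using this second basis. With $(z,k,q)=(y_i,0,z_i)$ it gives $\Lambda^{-1}\Phi(z_i)\in V$. With $(z,k,q)=(z_i,1,y_i)$ it then gives $\Lambda^{-2}\Phi(y_i)\in V$. Hence $\Lambda^{-2}V\subset V$.

The diagonal entries of $\Lambda^{-2}$ are distinct, so $V$ is a coordinate subspace. By continuity it is the same subspace throughout $\mathcal O'$. If $m<\ell$, then some $\phi_j$ vanishes on the infinite set $Y'$ for all $\alpha\in\mathcal O'$. This contradicts Lemma 3. ∎

*Proof of Theorem 2 when $M$ is not a round sphere.* Let $U_0$ be the set of points whose cut locus has more than one element. It is open by (C1) and nonempty by (C3).

If $S$ is not meagre, take $\mathcal O$ and $U$ from Proposition 1, and fix $x\in U$. The set $Y=\operatorname{Cut}(x)$ is connected and is not a single point, so it has no isolated points. By Proposition 2, $\Phi(Y)$ spans $\mathbf R^\ell$ for some $\alpha\in\mathcal O$. Property 3 then gives $E(x)=\mathbf R^\ell$, contradicting (5). ∎

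### 3.5 Spheres of even dimension

Here the cut locus is a point, and the obstruction comes instead from the parity in (1).

Say that a classical symbol has *sign* $\varepsilon=\pm1$ if its homogeneous components satisfy

$$s_m(x,-\xi)=\varepsilon(-1)^ms_m(x,\xi)\qquad\text{for all }m.$$

Sign $+$ is the "odd class" of Kontsevich and Vishik [22]. The formulas of the symbol calculus show that signs are independent of coordinates and multiply under composition. Differential operators, including multiplications by smooth functions, have sign $+$. For even $d$, the operator $Q$ has sign $-$.

If $T$ has sign $\varepsilon$, then the localised Fourier transform of $T\delta_z$ has an asymptotic expansion of sign $\varepsilon$. Expansions of opposite signs cannot cancel, since in each degree one term is even in $\xi$ and the other is odd.

*Proof of Theorem 2 when $M=S^d$ with $d$ even.* After rescaling, the radius is 1. Suppose $S$ is not meagre, and take $\mathcal O$ and $U$ from Proposition 1. By Lemma 3, applied to each $j$ in turn, we can shrink $\mathcal O$ and choose $x\in U$ so that $\phi_j(-x)\ne0$ for all $j\in J$ and all $\alpha\in\mathcal O$. We claim that

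$$\Lambda^{-k}\Phi(-x)\in E(x)\qquad\text{for all odd }k\geq1\text{ and all }\alpha\in\mathcal O. \tag{7}$$

These vectors span $\mathbf R^\ell$, by Vandermonde's determinant, so (7) will contradict (5). The case $k=1$ is property 3.

Assume (7) for some $k$. Near a given density, select derivatives $\partial^\beta\Phi(x)$ forming a basis of $E(x)$. We can then write $\Lambda^{-k}\Phi(-x)=\langle\rho,\Phi\rangle$, where $\rho$ is a distribution supported at $x$ whose coefficients are differentiable along lines.

Differentiate, and take the scalar product with a vector $a\perp E(x)$. As in Lemma 4, the term in $\dot\rho$ disappears. By Lemma 2 and the symmetry of $R_j$, the distribution

$$\sum_ja_j\phi_j\Bigl[\lambda_j^{-k}R_j(\delta_{-x}/\alpha)-R_j(\rho/\alpha)\Bigr] \tag{8}$$

is smooth. Here $R_j$ preserves smooth functions, because $B$ gains derivatives, and so it extends by symmetry to distributions.

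Write $\equiv$ for equality up to smoothing operators, with functions acting by multiplication. Then $B\equiv AQ\alpha$ and $B^2\equiv Q(A\alpha)Q\alpha$. So $B^2$ is a pseudodifferential operator of sign $+$ and order $-2d-2$. The operator $\lambda_j^2-B^2$ has a parametrix $T_j$, given by the Neumann series, of sign $+$ and with principal symbol $\lambda_j^{-2}$. Applying $T_j(\lambda_j+B)$ to (4) gives

$$R_j\equiv T_jB^2+\lambda_jT_jB .$$

The first summand leaves singular points in place, and the second moves them to their antipodes. So near $-x$, up to smooth functions,

$$R_j(\delta_{-x}/\alpha)=T_jB^2(\delta_{-x}/\alpha),\qquad R_j(\rho/\alpha)=\lambda_jT_jQ(A\rho).$$

The first of these has sign $+$ and the second has sign $-$. Hence their contributions to (8) have vanishing expansions separately. The contribution of sign $+$ has, in degree $-2d-2$, the term

$$\kappa^2\alpha(x)\,|\xi|^{-2d-2}\sum_ja_j\lambda_j^{-k-2}\phi_j(-x).$$

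Therefore $a\perp\Lambda^{-k-2}\Phi(-x)$, which proves (7) for $k+2$. This completes the proof of Theorem 2. ∎

### 3.6 Examples

**Surfaces:** On any closed connected surface with a generic density, a second-order elliptic operator accounts for at most 6 Isomap coordinates, and a fourth-order one for at most 15. This holds even if the coefficients are chosen after the Isomap embedding is known.

**Symmetric spaces:** With uniform density, all the coordinates can be chosen to be eigenfunctions of the Laplacian [12]. Unless the space is an odd sphere, there are densities arbitrarily close to uniform for which no elliptic operator has infinitely many of them as eigenfunctions.

**The number $r$:** Let $p$ be even. Take any $r$ smooth functions $f_j$ which are nonzero at $x$ and whose $r\times r$ matrix of derivatives of order at most $p$ is invertible there. Put $\mu_j=\Delta^{p/2}f_j(x)/f_j(x)$. Near $x$, the equations $Lf_j=\mu_jf_j$ can be solved for the coefficients of $L$, and the solution is elliptic because it agrees with $\Delta^{p/2}$ at $x$. So the bound in Theorem 2 is just the number of eigenfunctions that can be prescribed locally with no special structure. We do not know whether it is attained globally.

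## 4 Conclusion

On closed manifolds, the division between global and local methods reflects a real difference in their output. The Isomap coordinates are eigenfunctions of an elliptic operator for every density if and only if the manifold is a round sphere of odd dimension. Two features combine to produce this exception. The squared distance from a point is singular at only one other point, and in odd dimensions this singularity has the parity of the fundamental solution of a differential operator. Sections 3.4 and 3.5 show that both features are needed.

Our theorems concern exact agreement in the continuum limit, and leave open how well a sparse problem can approximate Isomap. They do not classify the exceptional densities. Nor do they cover manifolds with boundary, where flat convex regions give a further case of agreement, with Hessian Eigenmaps [11]. For C-Isomap [1], they apply to the rescaled metric when the landmark density is varied independently of the data. The case in which the metric and the density move together remains to be studied.
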